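\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\mathbb I}
\newcommand{\ep}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}

\title{Optimal rates of oracle and bootstrap approximation\\
for a modified Adaptive LASSO pivot\\ under finitely many moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterjee and Lahiri [\emph{Ann. Statist.} \textbf{41} (2013) 1232--1259] showed that the residual bootstrap estimates the distribution of a bias-corrected, studentized Adaptive LASSO estimator with error $O_p(n^{-1})$. They assumed eight moments, Cram\'er's condition and $p\le n$ regressors. For $p>n$ their bound is $o_p(n^{-1/2})$. We construct an asymptotically equivalent pivot for which both the residual bootstrap and the oracle normal law have error of order $n^{-(r-2)/2}$, uniformly over convex sets, when the errors have $r>2$ moments. Thus eight moments give $n^{-3}$, and four give $n^{-1}$. No smoothness of the error distribution is needed, and $\log p$ may grow like a power of $n$. For linear functions that are sensitive to a shift of the errors, we show that no asymptotically equivalent pivot, combined with any estimator of its distribution, attains a better uniform rate.
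\end{abstract}

\section{Introduction}

Suppose that the data follow the linear model
\begin{equation}
y_i=x_i'\beta_n+\ep_i,\qquad i=1,\dots,n,
\end{equation}
with nonrandom covariates $x_i\in\RR^p$, i.i.d.\ errors, and a dimension $p=p_n$ that may exceed $n$. Given an initial estimator $\tilde\beta_n$ and constants $\lambda_n,\gamma>0$, the Adaptive LASSO (ALASSO) of Zou (2006) is
\begin{equation}\label{alasso}
\hat\beta_n=\mathop{\rm argmin}_{b\in\RR^p}\ \sum_{i=1}^n(y_i-x_i'b)^2+\lambda_n\sum_{j=1}^p|\tilde\beta_{j,n}|^{-\gamma}|b_j|,
\end{equation}
where $b_j$ is set to zero if $\tilde\beta_{j,n}=0$. It has the oracle property of Fan and Li (2001): in the limit it selects the right variables and behaves like ordinary least squares (OLS) on them.

Chatterjee and Lahiri (2013), hereafter CL, asked how accurate the resulting inference is for $\theta_n=D_n\beta_n$, where $D_n$ is a known $q\times p$ matrix and $q$ is fixed. They found that the penalty can make the error of the oracle normal approximation much larger than $n^{-1/2}$, and that the residual bootstrap repairs this. Their sharpest result, Theorem 4.3, concerns a bias-corrected studentized pivot $\breve R_n$. It states that
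\begin{equation}\label{CL}
\sup_{B\in\cC_q}\bigl|\pr_*(\breve R_n^*\in B)-\pr(\breve R_n\in B)\bigr|=O_p(n^{-1}),
\end{equation}
where $\cC_q$ is the class of convex Borel sets in $\RR^q$ and stars refer to the bootstrap. The hypotheses include $p\le n$, $\E\ep_1^8<\infty$ and Cram\'er's condition for $(\ep_1,\ep_1^2)$. For $p>n$, their Theorem 5.1 gives $o_p(n^{-1/2})$, and their Remark 2 leaves the rate $n^{-1}$ unproved.

In this paper we modify the pivot further. The new pivot $R_n^\dagger$ agrees with $\breve R_n$ to first order, after standardization. If $\E|\ep_1|^r$ is bounded for some real $r>2$, then Theorems \ref{oracle} and \ref{boot} give
\begin{equation}\label{main}
\begin{split}
\sup_{B\in\cC_q}\bigl|\pr(R_n^\dagger\in B)-\Phi(B)\bigr|&=O(n^{-(r-2)/2}),\\
\sup_{B\in\cC_q}\bigl|\pr_*(R_n^{\dagger*}\in B)-\pr(R_n^\dagger\in B)\bigr|&=O_p(n^{-(r-2)/2}),
\end{split}
\end{equation}
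where $\Phi$ is the standard normal measure. With the eight moments of \eqref{CL}, the error falls from $n^{-1}$ to $n^{-3}$. Cram\'er's condition is dropped, so lattice errors are allowed. Theorem \ref{hd} gives the same rates for $p>n$, with the LASSO as the initial estimator. One-sided and two-sided confidence intervals (CIs) inherit the first bound, and they agree with the oracle intervals to first order. Theorem \ref{lower} shows that the exponent in \eqref{main} is in general the best possible, over all pivots with this first-order behavior and all estimators of their distributions.

The improvement comes from the change of pivot; we make no claim about $\breve R_n$ itself. Like CL, we need a lower bound on the nonzero coefficients. Our design conditions are not nested with theirs, and Section \ref{cond} compares the two. The results are asymptotic, and we do not study finite sample performance.

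The construction applies the bias correction separately on many subsamples. This produces independent, unbiased estimators of $\theta_n$, whose distributions are unknown and unequal. The main tool is Theorem \ref{tv}. It shows that one universal transformation of such estimators is normal up to a Lyapunov fraction of any prescribed order, provided that each has a normal component. A generic choice of averaging weights supplies that component for all error distributions at once.

Section 2 defines the pivot and states the conditions. Sections 3, 4 and 5 treat the oracle approximation, the bootstrap and the case $p>n$. Section 6 contains the proofs. Before turning to these, we review the work closest to ours.

Das, Gregory and Lahiri (2019) obtained the two rates of CL for a perturbation bootstrap, and allowed exponentially large $p$ for light-tailed errors. Das, Chatterjee and Lahiri (2019, 2025) treated other penalties and obtained coverage error $O(n^{-2})$ for symmetric CIs. For SCAD-penalized nonlinear models, Horowitz and Rafi (2023) obtained $O(n^{-2})$ for symmetric and $O(n^{-1})$ for one-sided CIs. Choudhury and Das (2026) proved first-order results for generalized linear models of growing dimension.

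Removing Edgeworth terms by an estimated transformation is a classical idea in fixed dimension; see Johnson (1978), Hall (1983), Withers (1983), Abramovitch and Singh (1985) and, for the bootstrap version, Beran (1987). For the mean of an i.i.d.\ sample, Hall and Jing (1995) determined the best uniform coverage accuracy under three moments, and under four moments for smooth distributions. They also indicated extensions to higher orders, so in that problem the exponent in \eqref{main} is theirs. Expansions with population coefficients under minimal moments are due to Hall (1987) for Student's statistic and to Das (2026) for vectors of self-normalized sums. Both assume smoothness. Our contribution is to attain the exponent for every $r>2$ after ALASSO selection, with a growing number of nuisance parameters and no smoothness.

Several devices are borrowed. Inference from subsample estimators appears in Ibragimov and M\"uller (2010), and expansions by iterating Stein's identity in Barbour (1986). That generic weights can replace Cram\'er's condition was shown by Klartag and Sodin (2012) and Bobkov (2020). Zhilova (2022) uses a normal component for smoothing. The lower bound uses the contamination argument of Bahadur and Savage (1956).

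\section{Preliminaries and the regularity conditions}

\subsection{Theoretical set up}

Let $I_n$ and $\hat I_n$ be the supports of $\beta_n$ and $\hat\beta_n$. Put $p_0=|I_n|$ and $\beta_{\min}=\min_{j\in I_n}|\beta_{j,n}|$. Let $X$ be the design matrix, and let $X_1$, $x_i^{(1)}$ and $D^{(1)}$ be the parts of $X$, $x_i$ and $D_n$ indexed by $I_n$. Write $C_n=X'X/n$ and $C_{11}=X_1'X_1/n$, and let $H$ be the orthogonal projection onto the columns of $X_1$. Throughout, $C_{11}$ has smallest eigenvalue $\underline c_n>0$ and $D^{(1)}$ has rank $q$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\Id$ for the identity. For a positive definite $S$, the symbol $S^{1/2}$ always denotes the \emph{lower triangular Cholesky factor}, and $S^{-1/2}$ is its inverse. Define
\[
\rho_n=n^{-(r-2)/2},\qquad \Lambda=\bigl(D^{(1)}C_{11}^{-1}D^{(1)\prime}\bigr)^{1/2},\qquad a_i=n^{-1/2}\Lambda^{-1}D^{(1)}C_{11}^{-1}x_i^{(1)}.
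\]
Then $\sum_ia_ia_i'=\Id$. If $\sigma^2=\E\ep_1^2$, the standardized error of the oracle OLS estimator of $\theta_n$ is $\sigma^{-1}\sum_ia_i\ep_i$. This is also the leading term of $\Lambda^{-1}\breve R_n$.

\subsection{A modified pivot}

\emph{Bias correction on subsamples.} Partition $\{1,\dots,n\}$ into $N^2$ cells $\cJ_{kl}$, $1\le k,l\le N$, and put $\cJ_k=\bigcup_l\cJ_{kl}$. Fix positive weights $w_1,\dots,w_N$. Neither choice depends on the responses. Let $X_{kl}$ be the submatrix of $X$ with rows in $\cJ_{kl}$ and columns in $\hat I_n$, and let $\hat D$ consist of the columns of $D_n$ in $\hat I_n$. With $e_i=y_i-x_i'\hat\beta_n$, set
\begin{equation}\label{cell}
\hat\theta_{kl}=D_n\hat\beta_n+\hat D(X_{kl}'X_{kl})^{-1}X_{kl}'(e_i)_{i\in\cJ_{kl}},
\qquad \hat\theta_k=\frac{\sum_lw_l\hat\theta_{kl}}{\sum_lw_l}.
\end{equation}
Thus $\hat\theta_{kl}$ is the OLS estimator of $\theta_n$ from one cell and the selected variables. If there is a single cell, the Karush--Kuhn--Tucker (KKT) conditions turn the second term into the bias correction of CL, with $\lambda_n/2$ for $\lambda_n$ as \eqref{alasso} requires.

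\emph{A normalizing transformation.} Fix an even integer $s\ge4$. For vectors $\xi=(\xi_1,\dots,\xi_N)$ in $\RR^q$ and multi-indices $\alpha$ with $|\alpha|\ge3$, let
\[
Y=\sum_k\xi_k,\quad S=\sum_k\xi_k\xi_k',\quad u_k=S^{-1/2}\xi_k,\quad z=\sum_ku_k,\quad \kappa_\alpha=\sum_ku_k^\alpha .
\]
Give $\kappa_\alpha$ the \emph{order} $|\alpha|-2$ and the coordinates of $z$ the order $0$. The order of a monomial is the sum of the orders of its factors. Lemma \ref{stein} gives a finite recursion for $\RR^q$-valued polynomials $v_j(z,\kappa)$, all of whose monomials have order $j$. Their coefficients are numbers that involve nothing unknown. Put
\begin{equation}\label{V}
V=z+v_1(z,\kappa)+\dots+v_{s-3}(z,\kappa).
\end{equation}
For $q=1$ the recursion starts with the familiar skewness correction $v_1=\kappa_3(2z^2+1)/6$.

To obtain intervals on inversion, we switch off the correction where it is not small. Put $\nu=1/N$ and define the centered quantities
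\[
\hat S=\sum_k(\xi_k-\nu Y)(\xi_k-\nu Y)',\qquad \hat u_k=\hat S^{-1/2}(\xi_k-\nu Y),\qquad \hat z=\hat S^{-1/2}Y.
\]
Let $\omega$ be the vector formed by $\nu$ and the sums $\sum_k\hat u_k^\alpha$, $3\le|\alpha|<s$. We have
\[
u_k=(\Id+\nu\hat z\hat z')^{-1/2}(\hat u_k+\nu\hat z),\qquad \sum_k\hat u_k=0,\qquad\sum_k\hat u_k\hat u_k'=\Id .
\]
By the binomial theorem, $V=\hat z+W(\hat z,\omega)$ for a fixed smooth function $W$ with $W(\cdot,0)=0$. The $\omega$-derivatives of $W(x,\omega)$ at $\omega=0$ are polynomials in $x$. On the region $|\omega|(1+|x|^2)\le1$, $\nu\ge0$, every derivative of $W$ grows at most polynomially in $x$. In particular, for some integer $d\ge2$, we have there $|W|+\|\nabla_xW\|\le C|\omega|(1+|x|^2)^{d/2}$.

Take a smooth $\chi:\RR\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Define
\begin{equation}\label{Gamma}
\Gamma_\omega(x)=x+W(x,\omega)\,\chi\bigl(A_0|\omega|^2(1+|x|^2)^d\bigr).
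\end{equation}
Here $A_0=A_0(q,s)\ge1$ is so large that $|\Gamma_\omega(x)-x|\le1/2$ and $\|\nabla\Gamma_\omega(x)-\Id\|\le1/2$ everywhere. Hence $\Gamma_\omega$ is a diffeomorphism of $\RR^q$, and it is increasing if $q=1$. Our pivot is
\begin{equation}\label{pivot}
R_n^\dagger=\cT(\hat\theta_1-\theta_n,\dots,\hat\theta_N-\theta_n),\qquad\text{where }\cT(\xi)=\Gamma_\omega(\hat z).
\end{equation}
It is set to $0$ if a required inverse does not exist. Note that $\cT$ is unchanged if all the $\xi_k$ are multiplied by one lower triangular matrix with positive diagonal.

\subsection{Conditions}\label{cond}

Let $G_{kl}=N^2n^{-1}\sum_{i\in\cJ_{kl}}x_i^{(1)}x_i^{(1)\prime}$. For $i\in\cJ_{kl}$, put
\[
\tilde a_i=n^{-1/2}\Lambda^{-1}D^{(1)}G_{kl}^{-1}x_i^{(1)},\qquad g_i=\sqrt N\,w_l\tilde a_i .
\]
Let $\mathcal V$ be the set of columns of $X$, $(\Id-H)X$ and $X_1C_{11}^{-1}$. If the initial estimator is OLS, include also the columns of $XC_n^{-1}$. Define
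\[
m_i=\max_{v\in\mathcal V}|v_i|,\qquad M_n=\Bigl(n^{-1}\sum_im_i^r\Bigr)^{1/r},\qquad \tau_n=(r+1)M_nn^{-1/2}\log(pn).
\]
The conditions involve constants $r>2$, $\delta\in(0,1/2]$ and $K_0<\infty$.

\begin{itemize}
\item[(A.1)] The errors are i.i.d., with a distribution that may depend on $n$. They satisfy $\E\ep_1=0$, $\sigma^2\ge1/K_0$ and $\E|\ep_1|^r\le K_0$.
\item[(A.2)] $N\ge n^\delta$ and $s\ge2+(r-2)/\delta$. Moreover,
\[
\text{(i)}\ \ \max_{k,l}\bigl\|C_{11}^{-1/2}G_{kl}(C_{11}^{-1/2})'-\Id\bigr\|\to0,\qquad
\text{(ii)}\ \ \sum_i|\tilde a_i|^r=O(\rho_n).
\]
\item[(A.3)] $\max_l|w_l-1|\le N^{-1/4}$ and, for every $k$,
\[
\Omega_k(t):=\sum_{i\in\cJ_k}\{1-\cos(t'g_i)\}\ge N^{1/4}\qquad\text{if }N^{1/7}\le|t|\le\exp(N^{1/4}).
\]
\item[(A.4)] There is $t_n\ge\tau_n$ with the following property. If $\beta^\circ$ has support $I_n$ and $\max_{v\in\mathcal V}|v'e|\le n\tau_n$, then the initial estimator computed from $X\beta^\circ+e$ satisfies $|\tilde\beta_n-\beta^\circ|_\infty\le t_n$.
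\item[(A.5)] The signal and the tuning parameters satisfy
\[
\frac{t_n}{\beta_{\min}}\to0,\qquad \frac{\lambda_n}{\beta_{\min}^{\gamma}}\Bigl(\frac{p_0}{n\underline c_n}\Bigr)^{1/2}=O(1),\qquad \frac{\lambda_n}{n\tau_nt_n^{\gamma}}\to\infty .
\]
\end{itemize}

Condition (A.1) is the only assumption on the errors. Conditions (A.4) and (A.5) serve for variable selection and to control the residuals. OLS satisfies (A.4) with $t_n=\tau_n$, and the LASSO is treated in Section 5. For OLS and $M_n=O(1)$, condition (A.5) follows from (C.2)(i), (C.4) and (C.6) of CL. Our $M_n$ has the maximum over columns inside the average, whereas their (C.2)(ii) has it outside.

Conditions (A.2) and (A.3) do not involve the error distribution. The next result shows that they can be met without knowing $I_n$. The partition and the weights are drawn once and then held fixed; no theorem below averages over them.

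\begin{proposition}\label{generic}
Let $N\ge n^\delta$.
\begin{itemize}
\item[(a)] Suppose that $\max_iH_{ii}=O(n^{-1/2})$, $\sum_i|a_i|^r=O(\rho_n)$ and $N\le n^{1/(3r)}$. Assign the observations to cells independently and uniformly. Then {\rm(A.2)(i)} and {\rm(ii)} hold on events whose probability tends to one.
\item[(b)] Suppose that the $x_i^{(1)}$ are drawn independently from a centered nonsingular normal law, that the cells are fixed with sizes differing by at most one, and that $p_0N^2\le n^{1-\delta}$. Then the quantities in {\rm(A.2)(i)} and {\rm(ii)} are $o_p(1)$ and $O_p(\rho_n)$.
\item[(c)] Suppose that {\rm(A.2)(i)} holds. If the $w_l$ are independent and uniform on $[1-N^{-1/4},1+N^{-1/4}]$, then {\rm(A.3)} holds with probability at least $1-\exp(-c\sqrt N)$ for some $c>0$ and all large $n$.
\end{itemize}
\end{proposition}

When the leverages are $O(p_0/n)$, part (a) allows $p_0=O(\sqrt n)$. For comparison, Das, Gregory and Lahiri (2019) assume $p_0=o(n^{1/2}(\log n)^{-3/2})$ and a moment condition of the same kind on the $a_i$. Part (b) allows $p_0=n^c$ for any $c<1$.

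\section{Rates of convergence to the oracle distribution}

We begin with the upper bound.

\begin{theorem}\label{oracle}
Under {\rm(A.1)--(A.5)}, $R_n^\dagger=\sigma^{-1}\sum_ia_i\ep_i+o_p(1)$ and
\[
\sup_{B\in\cC_q}\bigl|\pr(R_n^\dagger\in B)-\Phi(B)\bigr|=O(n^{-(r-2)/2}).
\]
The bound is uniform over the error distributions allowed by {\rm(A.1)}.
\end{theorem}

The bound in Theorem 3.1 of CL has a term $n^{-1/2}$ and two terms caused by the penalty. The correction \eqref{cell} removes the last two, and the transformation $\cT$ removes the first together with its successors.

\begin{remark}
In \eqref{pivot}, neither $\hat S$ nor $\omega$ depends on $\theta_n$. With $\bar\theta=N^{-1}\sum_k\hat\theta_k$, the confidence region that corresponds to $B\in\cC_q$ is therefore
\[
\bar\theta-N^{-1}\hat S^{1/2}\,\Gamma_\omega^{-1}(B).
\]
Its coverage probability is $\Phi(B)+O(n^{-(r-2)/2})$. For $q=1$ it is an interval. Six moments thus give coverage error $O(n^{-2})$ for one-sided as well as two-sided CIs, and eight give $O(n^{-3})$.
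\end{remark}

For the lower bound, let $\bar a_n=n^{-1/2}\sum_ia_i=\Lambda^{-1}D^{(1)}C_{11}^{-1}\bar x^{(1)}$, where $\bar x^{(1)}$ is the mean of the $x_i^{(1)}$. We assume that $\bar a_n$ stays away from zero. This is the standardized form of a condition in Theorem 3.2 of CL. It holds, for example, when $\theta_n$ is the intercept and the other covariates are centered.

\begin{theorem}\label{lower}
Let $r>2$ and $\liminf|\bar a_n|>0$. Let $U_n=U_n(y,\theta_n)$ be any pivot such that $U_n-\sum_ia_i\ep_i\to0$ in probability when the errors have the law $\mu_0=N(0,1)$. There are $c>0$ and error laws $\mu_1=\mu_{1,n}$ satisfying {\rm(A.1)} such that, for every estimator $\hat F_n$ of the distribution of $U_n$,
\[
\liminf_{n\to\infty}\ \max_{j=0,1}\ \pr_{\mu_j}\Bigl(\sup_{B\in\cC_q}\bigl|\hat F_n(B)-\pr_{\mu_j}(U_n\in B)\bigr|\ge cn^{-(r-2)/2}\Bigr)\ge\frac12 .
\]
\end{theorem}

The estimator may be $\Phi$, an empirical Edgeworth expansion or any bootstrap, iterated or not. The laws $\mu_{1,n}$ are mixtures of two normal laws with unit variance, so assuming smoothness would not help.

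\section{Accuracy of the bootstrap}

\subsection{The residual bootstrap}

We use the same resampling scheme as CL; see also Freedman (1981). Draw $e_1^*,\dots,e_n^*$ independently from the centered ALASSO residuals $e_i-\bar e$, and put $y_i^*=x_i'\hat\beta_n+e_i^*$. From these responses, recompute the initial estimator, the ALASSO and \eqref{cell}, keeping the partition and the weights. Then $R_n^{\dagger*}$ is given by \eqref{pivot} with $D_n\hat\beta_n$ in place of $\theta_n$.

\subsection{Rates of bootstrap approximation for $R_n^\dagger$}

\begin{theorem}\label{boot}
Under {\rm(A.1)--(A.5)},
\[
\sup_{B\in\cC_q}\bigl|\pr_*(R_n^{\dagger*}\in B)-\pr(R_n^\dagger\in B)\bigr|=O_p(n^{-(r-2)/2}).
\]
\end{theorem}

Together with Theorem \ref{lower}, this determines how many moments each level of accuracy requires when $\liminf|\bar a_n|>0$. Uniformly over (A.1), second-order correctness is attainable if and only if $r>3$. The rate $O_p(n^{-1})$ is attainable if and only if $r\ge4$. Theorems 4.2 and 4.3 of CL use $r=6$ and $r=8$ for these two conclusions.

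\section{Results for the $p>n$ case}

Now let $\tilde\beta_n$ be a LASSO estimator (Tibshirani, 1996), that is, a minimizer of $|y-Xb|^2+4n\tau_n|b|_1$. Following Ye and Zhang (2010), define the cone invertibility factor
\[
\psi_n=\inf\bigl\{|C_nb|_\infty/|b|_\infty:\ b\ne0,\ |b_{I_n^c}|_1\le3|b_{I_n}|_1\bigr\}.
\]

\begin{theorem}\label{hd}
Suppose that {\rm(A.1)--(A.3)} hold and that $\psi_n$, $\underline c_n$ and $n^b\beta_{\min}$ are bounded away from zero. Suppose also that $M_n\log(pn)=O(n^a)$, where $a>0$, $b\ge0$ and $a+b<1/2$. Take
\[
\gamma>\frac{1/2+a}{1/2-a-b},\qquad \lambda_n\asymp n^{1/2-b\gamma}p_0^{-1/2}.
\]
Then the conclusions of Theorems \ref{oracle} and \ref{boot} hold.
\end{theorem}

So there is no loss of accuracy for $p>n$. If $M_n$ is bounded, $p$ may be as large as $\exp(n^a)$, although the errors have only $r$ moments. No expansion of the distribution of the initial estimator is needed; this was the obstacle noted in Remark 2 of CL.

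\section{Proofs}

\subsection{Notation}

The letters $C$, $c$ and $K$ denote positive constants that may change from line to line. They do not depend on $n$, and they depend on the error law only through $K_0$. All statements are for $n\ge n_0$, where $n_0$ also depends on the error law only through $K_0$. Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density, $\phi=\phi_\Id$ and $\iota=\sqrt{-1}$. Put
\[
\cL f(x)=\sum_{a=1}^q\{\partial_a^2f(x)-x_a\partial_af(x)\}.
\]
By (A.2)(i), and the bound on the weights in (A.3), we have uniformly in $k$ and $l$
\begin{equation}\label{frame}
N^2\sum_{i\in\cJ_{kl}}\tilde a_i\tilde a_i'=\Lambda^{-1}D^{(1)}G_{kl}^{-1}D^{(1)\prime}(\Lambda^{-1})'\to\Id,
\qquad \sum_{i\in\cJ_k}g_ig_i'\to\Id,\qquad |g_i|^2\le\frac CN .
\end{equation}
We use Rosenthal's inequality in the form $\E|\sum Z_i|^t\le C\{(\sum\E|Z_i|^2)^{t/2}+\sum\E|Z_i|^t\}$, for independent centered $Z_i$ and $t\ge2$.

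\subsection{Auxiliary results}

\begin{lemma}\label{select}
Assume {\rm(A.1)}, {\rm(A.4)} and {\rm(A.5)}. Let $y=X\beta^\circ+\ep$, where $\beta^\circ$ has support $I_n$ and $\min_{j\in I_n}|\beta_j^\circ|\ge\beta_{\min}/2$. With probability at least $1-C\rho_n$,
\[
\hat I_n=I_n,\qquad|\hat\beta_n-\beta^\circ|_\infty\le2\tau_n,\qquad|y-X\hat\beta_n-(\Id-H)\ep|\le C .
\]
\end{lemma}

\begin{proof}
Put $M=\sqrt nM_n$, so that $|v|\le M$ for $v\in\mathcal V$. By Markov's inequality, $\max_im_i|\ep_i|\le M$ except with probability $K_0\rho_n$. For $v\in\mathcal V$, the sum $\sum_iv_i\ep_i1\{m_i|\ep_i|\le M\}$ has mean at most $K_0\rho_nM$ in absolute value and variance at most $\sigma^2M^2$. Its summands are bounded by $M$. By Bernstein's inequality, it deviates from its mean by more than $tM$ with probability at most $2e^{-t/2}$ if $t\ge3\sigma^2$. Take $t=r\log(pn)$ and use $|\mathcal V|\le4p$. Then $\max_v|v'\ep|\le n\tau_n$ except with probability $C\rho_n$.

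On this event, (A.4) gives $|\tilde\beta_{j,n}|\ge\beta_{\min}/4$ on $I_n$ and $|\tilde\beta_{j,n}|\le t_n$ off $I_n$. Let $\tilde s$ have the entries ${\rm sgn}(\beta_j^\circ)|\tilde\beta_{j,n}|^{-\gamma}$, $j\in I_n$, and put $b=\lambda_n(2n)^{-1}X_1C_{11}^{-1}\tilde s$. By (A.5),
\[
|b|^2=\lambda_n^2(4n)^{-1}\tilde s'C_{11}^{-1}\tilde s\le C,
\]
so $\max_v|v'b|\le CM\le n\tau_n$.

Consider the vector that vanishes off $I_n$ and equals $\beta^\circ_{I_n}+n^{-1}C_{11}^{-1}X_1'(\ep-b)$ on $I_n$. Its entries are within $2\tau_n$ of those of $\beta^\circ$ and have the same signs. Its residual vector is $e=(\Id-H)\ep+b$. We have $2X_1'e=\lambda_n\tilde s$, and $2|(X'e)_j|\le4n\tau_n<\lambda_nt_n^{-\gamma}$ for $j\notin I_n$. These are the KKT conditions, with strict inequality off $I_n$. Since $X_1$ has full column rank, this vector is the unique minimizer in \eqref{alasso}.
\end{proof}

The next lemma takes the place of Cram\'er's condition.

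\begin{lemma}\label{component}
Assume {\rm(A.1)--(A.3)} with $\sigma=1$, and let $\xi_k=N^{-1/2}\sum_{i\in\cJ_k}g_i\ep_i$. For every $K$, one can construct $\xi_k$ together with two independent vectors $\zeta\sim N(0,\Id/(10N))$ and $\eta$ so that
\[
\pr(|\xi_k-\zeta-\eta|>n^{-K})\le n^{-K}.
\]
\end{lemma}

\begin{proof}
Since $r>2$, there is a constant $m$ such that $\pr(|\ep_1|\le m)\ge1/2$ and the conditional law $\mu$ of $\ep_1$ given $|\ep_1|\le m$ has variance at least $1/2$. Condition on the set $\mathcal B=\{i\in\cJ_k:|\ep_i|\le m\}$ and on the errors outside $\mathcal B$. Then $\sqrt N\xi_k$ is a constant plus a centered sum $Z_{\mathcal B}$ of independent vectors of length $O(N^{-1/2})$. Let $\Sigma$ and $\varphi_{\mathcal B}$ be the covariance matrix and characteristic function of $Z_{\mathcal B}$. By \eqref{frame} and Hoeffding's inequality, the eigenvalues of $\Sigma$ lie in $[1/5,C]$ except with probability $Ce^{-cN}$. We discard this exceptional event.

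The cumulants of $Z_{\mathcal B}$ of degree $j\ge3$ are $O(N^{1-j/2})$. For $|t|\le2N^{1/7}$ we thus have $\log\varphi_{\mathcal B}(t)+t'\Sigma t/2=O(N^{-1/14})$. Expand the logarithm and then the exponential to sufficiently many terms. For any $K_1$, this gives
\[
\varphi_{\mathcal B}(t)=e^{-t'\Sigma t/2}\{1+P(\iota t)+O(n^{-K_1})\},\qquad|t|\le2N^{1/7}.
\]
Here $P$ is a real polynomial of bounded degree, with $P(0)=0$ and coefficients $O(N^{-1/2})$.

For larger $t$, let $\tilde\ep$ be the difference of two independent variables with law $\mu$. Then $\pr(1/2\le|\tilde\ep|\le2m)\ge c$. Averaging over $\mathcal B$ and using (A.3), we get
\[
\E|\varphi_{\mathcal B}(t)|\le\prod_{i\in\cJ_k}\Bigl\{1-\frac{1-|\hat\mu(t'g_i)|^2}4\Bigr\}\le\exp\{-\tfrac14\E\Omega_k(\tilde\ep t)\}\le\exp(-cN^{1/4})
\]
for $2N^{1/7}\le|t|\le\exp(N^{1/4})/(2m)$, where $\hat\mu$ is the characteristic function of $\mu$.

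Add to $Z_{\mathcal B}$ an independent $N(0,n^{-2K_1}\Id)$ vector. This makes the remaining frequencies negligible. Put $\Sigma_1=\Sigma+n^{-2K_1}\Id$. By Fourier inversion, the expected uniform distance between the density of the sum and
\[
\{1+P(-\nabla)\}\phi_{\Sigma_1}=\phi_{\Id/10}*\bigl[\{1+P(-\nabla)\}\phi_{\Sigma_1-\Id/10}\bigr]
\]
is $O(n^{-K_1})$. As $|Z_{\mathcal B}|\le C\sqrt n$, both functions have exponentially small mass outside the ball of radius $n$. Their expected $L^1$ distance is therefore $O(n^{q-K_1})$.

The function in square brackets has integral one and is positive on a ball of radius $N^c$. Hence it is within $O(n^{-K_1})$ of a probability density in $L^1$. Now average over the conditioning. The law of $\sqrt N\xi_k$ plus the added vector is within $O(n^{q-K_1})$, in total variation, of the convolution of $N(0,\Id/10)$ with a probability law. A maximal coupling, with $K_1$ large, proves the lemma.
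\end{proof}

The next three results concern the following setting. Let $\xi_k=\zeta_k+\eta_k$, where the $2N$ summands are independent, $\zeta_k\sim N(0,c_0\Id/N)$ with $c_0=1/20$, and $|\eta_k|\le1$. Suppose that
\begin{equation}\label{setting}
N^{1-s/2}+\sum_k\E|\eta_k|^s+\sum_k|\E\eta_k|+\|\E S-\Id\|\le\Delta,\qquad\Delta\to0 .
\end{equation}
Put
\[
Y_0=\sum_k\eta_k,\qquad \Xi=1+|Y|+|Y_0|+\sum_k|\xi_k|^2,\qquad U=\sum_k|\xi_k|^s .
\]
Let $\vartheta$ be the vector formed by $\nu$, the entries of $\hat S-\Id$, and the sums $\sum_k(\xi_k-\nu Y)^\alpha$ for $3\le|\alpha|<s$. On $|\vartheta|\le1/2$, the pair $(\hat S^{1/2},\omega)$ is a smooth function of $\vartheta$, equal to $(\Id,0)$ at $\vartheta=0$.

\begin{lemma}\label{moments}
Under \eqref{setting}, for every $K$,
\[
\E\,\Xi^K\le C,\qquad \E\bigl[\Xi^K(\|S-\Id\|^s+U+|\vartheta|^s)\bigr]\le C\Delta .
\]
\end{lemma}

\begin{proof}
Let $b_k=|\zeta_k|+|\eta_k|$, $\ell_j=\sum_k\E b_k^j$ and $\epsilon=\Delta^{1/(s-2)}$. We have $\ell_2\le C$, and $\ell_j\le C\Delta$ for each $j\ge s$. By H\"older's inequality,
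\begin{equation}\label{ell}
\ell_j\le C\epsilon^{\min(j,s)-2},\qquad j\ge2 .
\end{equation}
Consider a joint cumulant of $a$ entries of $S-\Id$ and $b$ coordinates of $Y$ or $Y_0$. If $a+b=1$, it is $O(\Delta)$. If $a+b\ge2$, it is $O(\ell_{2a+b})$, and $2a+b-2\ge a$. In both cases it is $O(\epsilon^{\min(a,s-2)})$. By the formula for moments in terms of cumulants, the joint moment obeys the same bound. Since $s$ is even and $\sum_k|\xi_k|^2={\rm tr}\,S$, this bounds $\E\,\Xi^K$ and $\E[\Xi^K\|S-\Id\|^s]$.

Next, $\Xi\le(1+b_k)^2\Xi_{(k)}$, where $\Xi_{(k)}$ omits the $k$th summands. The variable $\Xi_{(k)}$ is independent of $b_k$ and has bounded moments. Hence $\E[\Xi^KU]\le C\sum_k\E[b_k^s(1+b_k)^{2K}]\le C\Delta$.

Finally, $|\vartheta|\le C\|S-\Id\|+C\Xi^K(\nu+\sum_k|\xi_k|^3)$. Here $\nu^s\le\Delta$, and $(\sum_k|\xi_k|^3)^s\le\Xi^KU$ by H\"older's inequality.
\end{proof}

\begin{lemma}\label{stein}
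There are polynomials $v_1,\dots,v_{s-3}$ as in \eqref{V}, depending only on $q$ and $s$, such that under \eqref{setting}
\[
\E\,\cL f(\cT(\xi))=O(\Delta)\qquad\text{for each fixed }f\in C_c^\infty(\RR^q).
\]
\end{lemma}

\begin{proof}
Let $\cG=\{\|S-\Id\|\le1/2,\ \max_k|\xi_k|\le1/2\}$. By Lemma \ref{moments}, $\E[\Xi^K1_{\cG^c}]=O(\Delta)$ for every $K$. Write $F\equiv F_1$ if $\E[(F-F_1)1_\cG]=O(\Delta)$. A \emph{term of order $j$} is an expression $P(z,\kappa)\partial^\beta f(z)$, where $P$ is a monomial of order $j$ and $|\beta|\ge1$. A \emph{combination} is a finite linear combination of terms whose coefficients do not depend on $f$, $N$ or the laws of the $\xi_k$.

On $\cG$ we have $|u_k|^2\le2|\xi_k|^2\le1/2$, $\sum_k|u_k|^2=q$ and $U\le C$. H\"older's inequality gives
\begin{equation}\label{kappa}
|\kappa_\alpha|\le CU^{(\min(|\alpha|,s)-2)/(s-2)}\qquad\text{on }\cG .
\end{equation}
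Hence every term of order at least $s-2$ is $\equiv0$.

\emph{Step 1: integration by parts.} Let $F$ be a term of order $j$ and let $1\le a\le q$. We claim that
\begin{equation}\label{ibp}
z_aF-\partial F/\partial z_a\equiv\text{a combination of terms of order at least }j+1 .
\end{equation}
Take a smooth function $\chi_0$ of symmetric matrices that equals $1$ for $\|S-\Id\|\le3/4$ and $0$ for $\|S-\Id\|\ge7/8$. The matrix $\tilde F=\chi_0(S)F(z,\kappa)S^{-1/2}$ is a smooth function of finitely many power sums $\sum_k\xi_k^\alpha$, $|\alpha|\ge1$. This function and its gradient grow at most polynomially.

Let $\tilde F_k$ be the value of $\tilde F$ when $\xi_k$ is replaced by $0$, and put $Z=\sum_k(\tilde F_k\xi_k)_a$. Since $\tilde F_k$ is independent of $\xi_k$, we have $|\E Z|\le C\sum_k|\E\eta_k|\le C\Delta$. Also $\|\tilde F_k-\tilde F\|\le C\Xi^K|\xi_k|$, so $|Z|\le C\Xi^K$. Therefore $Z\equiv0$.

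Let $A(u)=(\Id-uu')^{-1/2}=\Id+O(|u|^2)$, and let $\kappa^{(l)}=\sum_ku_k^{\otimes l}$ collect the $\kappa_\alpha$ with $|\alpha|=l$. Cholesky factors satisfy $(S-\xi_k\xi_k')^{-1/2}=A(u_k)S^{-1/2}$. So on $\cG$ we have $Z=\sum_k\Psi(u_k)$, where
\[
\Psi(u)=(A(u)u)_a\;F\Bigl(A(u)(z-u),\ \bigl(A(u)^{\otimes l}(\kappa^{(l)}-u^{\otimes l})\bigr)_{l\ge3}\Bigr).
\]
Expand $\Psi$ in $u$ up to degree $s-1$, with $z$ and $\kappa$ held fixed. The remainders add up to $O(\Xi^KU)$, which is $\equiv0$. The part of degree one is $u_aF$, and it sums to $z_aF$. The part of degree two is $-u_au'\nabla_zF$, and it sums to $-\partial F/\partial z_a$ because $\sum_ku_ku_k'=\Id$.

For $|\alpha|\ge3$, the coefficient of $u^\alpha$ is a combination, and summing over $k$ multiplies it by $\kappa_\alpha$. A term of this coefficient has order $j$ unless some factors $\kappa^{(l)}$ of $F$ have been replaced by $u^{\otimes l}$. Each replacement lowers the order by $l-2$ and uses $l$ of the $|\alpha|-1$ available powers of $u$. The total loss is thus at most $|\alpha|-3$, while $\kappa_\alpha$ has order $|\alpha|-2$. This proves \eqref{ibp}.

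Taking $F=P\partial^\beta f$ in \eqref{ibp} gives the rule
\begin{equation}\label{rule}
P\,\partial_a\partial^\beta f\equiv(z_aP-\partial P/\partial z_a)\,\partial^\beta f+\text{a combination of terms of higher order}.
\end{equation}

\emph{Step 2: the recursion.} Write $V_j=z+v_1+\dots+v_j$. We choose the $v_j$ so that $\cL f(V_j)$ is $\equiv$ a combination of terms of order at least $j+1$. For $j=0$, this is \eqref{ibp} with $F=\partial_af$, summed over $a$.

Suppose that it holds for $j-1$. By repeated use of \eqref{rule}, we may write the part of order $j$ as $Q_j'\nabla f(z)$, where $Q_j(z,\kappa)$ is a vector of polynomials of order $j$. Define
\begin{equation}\label{recursion}
v_j=(1-\cL)^{-1}Q_j ,
\end{equation}
where $\cL$ acts on $z$ in each coordinate. The inverse exists because $1-\cL$ multiplies Hermite polynomials of degree $m$ by $m+1$.

Expand $\cL f(V_j)$ and $\cL f(V_{j-1})$ about $z$ up to degree $s-3$. By \eqref{kappa}, the remainders are $O(\Xi^KU)$ on $\cG$. The two expansions differ by $v_j'\nabla\cL f=v_j'(\cL-1)\nabla f$ and by terms of higher order. Two applications of \eqref{rule} replace $v_j'\cL\nabla f$ by $(\cL v_j)'\nabla f$, again up to terms of higher order. The part of order $j$ is now $\{Q_j+(\cL-1)v_j\}'\nabla f=0$. This completes the induction, and $j=s-3$ gives $\cL f(V)\equiv0$.

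Finally, $\cT(\xi)=V$ unless $|\vartheta|>1/2$ or $|\vartheta|\,\Xi^d\ge c$. By Lemma \ref{moments}, these events and $\cG^c$ have probability $O(\Delta)$. Since $\cL f$ is bounded, the lemma follows.
\end{proof}

Passing from smooth test functions to sets by a smoothing inequality would lose part of the rate. We avoid this loss by showing that the density of $\cT(\xi)$ is within $O(\Delta)$ of a fixed finite-dimensional space.

\begin{theorem}\label{tv}
Under \eqref{setting}, the total variation distance between the law of $\cT(\xi)$ and $\Phi$ is $O(\Delta)$.
\end{theorem}

\begin{proof}
Call $Q$ a \emph{polynomial statistic} if it is a polynomial, with bounded degree and coefficients, in $Y_0$ and the sums $\sum_k\xi_k^\alpha$, $1\le|\alpha|<s$. The coordinates of $\vartheta$ are polynomial statistics.

\emph{Step 1: the conditional density.} The vector $\sum_k\zeta_k\sim N(0,c_0\Id)$ is independent of the $\eta_k$ and of the centered $\zeta_k$, and hence of $(Y_0,\vartheta)$. Given $(Y_0,\vartheta)$, the density of $\cT(\xi)$ is therefore
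\[
p(x;Y_0,\vartheta)=\phi_{c_0\Id}\bigl(\Theta_\vartheta(x)-Y_0\bigr)\det\nabla\Theta_\vartheta(x),\qquad\Theta_\vartheta=\hat S^{1/2}\Gamma_\omega^{-1}.
\]
For $|\vartheta|\le1/2$, the maps $\Theta_\vartheta$ are uniformly bi-Lipschitz and $|\Theta_\vartheta(0)|\le C$. By \eqref{Gamma} and implicit differentiation, their derivatives in $(x,\vartheta)$ grow at most polynomially in $x$. At $\vartheta=0$ these derivatives are polynomials, and $\Theta_0(x)=x$. It follows that each $\vartheta$-derivative of $p$ has $L^1(dx)$ norm at most $C(1+|Y_0|)^K$. At $\vartheta=0$ it equals a polynomial in $(x,Y_0)$ times $\phi_{c_0\Id}(x-Y_0)$.

Expand $p$ in $\vartheta$ up to degree $s-1$. The remainder has $L^1$ norm at most $C|\vartheta|^s(1+|Y_0|)^K$. This bound also holds for $|\vartheta|>1/2$, because $p$ is a density. By Lemma \ref{moments}, the density of $\cT(\xi)$ is within $O(\Delta)$ in $L^1$ of a function
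\begin{equation}\label{form}
g(x)=\sum_{|\beta|\le K}x^\beta\,\E\bigl[Q_\beta\,\phi_{c_0\Id}(x-Y_0)\bigr],
\end{equation}
where the $Q_\beta$ are polynomial statistics.

\emph{Step 2: Fourier transforms.} For each polynomial statistic $Q$, there is a polynomial $P$ with bounded degree and coefficients such that
\begin{equation}\label{fourier}
\E\bigl[Qe^{\iota t'Y_0}\bigr]=P(t)e^{-(1-c_0)|t|^2/2}+O\bigl(\Delta(1+|t|)^K\bigr),\qquad t\in\RR^q .
\end{equation}
For $|t|>\Delta^{-1/s^2}$ this holds with $K=s^2$, since the two main terms are bounded. So let $|t|\le\Delta^{-1/s^2}$. Then $|\E e^{\iota t'\eta_k}-1|\le|t|\Delta^{1/s}\le1/2$.

Tilt the law of $(\zeta_k,\eta_k)$ by the complex density $e^{\iota t'\eta_k}/\E e^{\iota t'\eta_k}$, whose modulus is at most $2$. The ratio $\E[Qe^{\iota t'Y_0}]/\E e^{\iota t'Y_0}$ is a polynomial in the tilted joint cumulants of the sums that occur in $Q$. Each such cumulant is a sum over $k$, and a derivative in $t$ adds one argument $\iota\eta_k$ to its $k$th summand. By \eqref{setting} and \eqref{ell}, its Taylor coefficients at $t=0$ are bounded and its derivatives of degree $s$ are $O(\Delta)$. Hence the ratio is a polynomial in $t$ plus $O(\Delta(1+|t|)^K)$.

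In the same way,
\[
\log\E e^{\iota t'Y_0}=-(1-c_0)|t|^2/2+P_1(t)+O(\Delta|t|^s),
\]
where $P_1$ has degree less than $s$ and coefficients $O(\Delta^{1/(s-2)})$. The last two terms are bounded in the present range. Expanding $e^{P_1}$ up to the power $s-1$ proves \eqref{fourier}.

\emph{Step 3: a polynomial approximation.} The Fourier transform of \eqref{form} is a finite sum of products of a polynomial in $t$, the factor $e^{-c_0|t|^2/2}$, and a function of the type on the left of \eqref{fourier}. By inversion, $g=\pi\phi+O(\Delta)$ uniformly in $x$, for a real polynomial $\pi$ of bounded degree.

The function $(1+|x|^2)^qg(x)$ also has the form \eqref{form}, so it equals $\pi_1\phi+O(\Delta)$ uniformly for another such polynomial $\pi_1$. Comparing the two approximations on the unit ball shows that $\pi_1-(1+|x|^2)^q\pi$ has coefficients $O(\Delta)$. Hence $|g-\pi\phi|\le C\Delta(1+|x|^2)^{-q}$. The density of $\cT(\xi)$ is thus within $O(\Delta)$ of $\pi\phi$ in $L^1$.

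\emph{Step 4: identification.} We now have $\int(\pi-1)\phi=O(\Delta)$. By Lemma \ref{stein}, for each fixed $f\in C_c^\infty$,
\[
\int f\,\cL(\pi-1)\,\phi=\int(\cL f)\,\pi\phi=O(\Delta).
\]
The only polynomials annihilated by $\cL$ are the constants. So these linear functionals separate the points of the finite-dimensional space that contains $\pi-1$, and finitely many of them suffice. Therefore $\pi-1$ has coefficients $O(\Delta)$.
\end{proof}

We now return to the regression errors.

\begin{lemma}\label{linear}
Assume {\rm(A.1)--(A.3)}, and let $\xi_k=\sigma^{-1}N^{-1/2}\sum_{i\in\cJ_k}g_i\ep_i$. Then
\[
\sup_{B\in\cC_q}|\pr(\cT(\xi)\in B)-\Phi(B)|\le C\rho_n,\qquad\cT(\xi)=\sigma^{-1}\sum_ia_i\ep_i+o_p(1).
\]
\end{lemma}

\begin{proof}
We may take $\sigma=1$. By \eqref{frame}, $\Sigma_0=\sum_k\E\xi_k\xi_k'\to\Id$. Replace $\xi_k$ by $\Sigma_0^{-1/2}\xi_k$, which does not change $\cT$. Then $\xi_k=\sum_{i\in\cJ_k}Z_i$ for independent centered $Z_i$ with $\sum_{i\le n}\E|Z_i|^r\le C\rho_n$.

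Let $\psi(x)=\min(|x|^s,|x|^2)$, and note that $\psi(x+y)\le C\{\psi(x)+\psi(y)\}$. Split $Z_i$ into its centered parts on $\{|Z_i|\le1\}$ and $\{|Z_i|>1\}$. Bound the $s$th moment of the sum of the first parts by Rosenthal's inequality, and use the second moment for the others. Since $2<r\le s$, this gives
\begin{equation}\label{psi}
\sum_k\E\psi(\xi_k)\le C\Bigl(N^{1-s/2}+\sum_i\E|Z_i|^r\Bigr)\le C\rho_n ,
\end{equation}
where the last step uses the lower bounds on $N$ and $s$ in (A.2).

Apply Lemma \ref{component} independently for each $k$, and move part of the normal component into the other summand. We obtain independent $\zeta_k\sim N(0,c_0\Id/N)$ and $\eta_k^0$ whose sum approximates $\xi_k$. Put $\eta_k=\eta_k^01\{|\eta_k^0|\le1\}$ and $\tilde\xi_k=\zeta_k+\eta_k$. Let
\[
\mathcal E_k=\{|\xi_k-\zeta_k-\eta_k^0|\le2n^{-K},\ |\zeta_k|\le1/4,\ |\xi_k|\le1/2\}.
\]
On $\mathcal E_k$ we have $\eta_k=\eta_k^0$. Off $\mathcal E_k$ we use $|\eta_k|\le1$, $|\xi_k|^2\le1+\psi(\xi_k)$ and $|\zeta_k|^2\le1+|\zeta_k|^s$. Since $\E\xi_k=0$, it follows that
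\[
\pr(\mathcal E_k^c)+|\E\eta_k|+\E|\eta_k|^s+\|\E\tilde\xi_k\tilde\xi_k'-\E\xi_k\xi_k'\|\le C\{\E\psi(\xi_k)+N^{-s/2}+n^{-K}\}.
\]
By \eqref{psi}, for large $K$ the vectors $\tilde\xi_k$ satisfy \eqref{setting} with $\Delta=C\rho_n$. So Theorem \ref{tv} applies to $\cT(\tilde\xi)$.

Except with probability $C\rho_n$, all the $\mathcal E_k$ occur and $|\vartheta(\tilde\xi)|\le1/4$. In that case $|Y|\le N$ for both samples, and their values of $(Y,\vartheta)$ differ by $O(Nn^{-K})$. On $|\vartheta|\le1/2$, the statistic $\cT$ is a function of $(Y,\vartheta)$ whose gradient grows at most like a fixed power of $|Y|$. Hence $|\cT(\xi)-\cT(\tilde\xi)|\le\rho_n$ if $K$ is large enough. The $\epsilon$-neighborhood of the boundary of a convex set has $\Phi$-measure at most $C(q)\epsilon$ (Bhattacharya and Ranga Rao, 1976, Corollary 3.2). This proves the first assertion.

By Lemma \ref{moments}, $\vartheta(\tilde\xi)\to0$ in probability, so $\cT(\xi)=\sum_k\xi_k+o_p(1)$. The definitions give $\sum_i\tilde a_ia_i'=\Id$. With \eqref{frame}, this yields $\sum_i|\tilde a_i-a_i|^2\to0$. Since $w_l\to1$ uniformly and $\Sigma_0\to\Id$, the second assertion follows.
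\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Proposition \ref{generic}]
(a) Let $b_i=n^{-1/2}C_{11}^{-1/2}x_i^{(1)}$, so that $\sum_ib_ib_i'=\Id$ and $|b_i|^2=H_{ii}$. Put $h=\max_iH_{ii}$ and $\Sigma_{kl}=N^2\sum_{i\in\cJ_{kl}}b_ib_i'$. This matrix is a sum of independent positive semidefinite matrices of norm at most $N^2h$, and its mean is $\Id$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives
\[
\pr(\|\Sigma_{kl}-\Id\|>\epsilon)\le2p_0\exp\{-\epsilon^2/(3N^2h)\},\qquad0<\epsilon\le1 .
\]
Taking $\epsilon^2=9N^2h\log n\to0$ proves (i). For a matrix $O$ with orthonormal rows, $a_i=Ob_i$ and $\tilde a_i=O\Sigma_{kl}^{-1}b_i$. On the same event, therefore, $|\tilde a_i-a_i|\le2\epsilon\sqrt h$ and $\sum_i|\tilde a_i-a_i|^2\le C\epsilon^2$. Hence
\[
\sum_i|\tilde a_i-a_i|^r\le CN^r(\log n)^{r/2}h^{r-1}=o(\rho_n).
\]

(b) After a linear change of parameters, the rows are standard normal. Each cell has $m\sim n/N^2$ rows. The singular values of its design matrix lie within $\sqrt{p_0}+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $t=\log n$ proves (i). On this event, replacing $\Lambda$ by the nonrandom $(D^{(1)}D^{(1)\prime})^{1/2}$ changes each $|\tilde a_i|$ by a bounded factor. Each coordinate of $(\tilde a_i)_{i\in\cJ_{kl}}$ is then a rotation invariant vector in $\RR^m$, of length $O(1/N)$ on the event. Its direction $e$ satisfies $\E\sum_i|e_i|^r\le Cm^{1-r/2}$. So the sum in (ii) is $O_p(N^{2-r}m^{1-r/2})=O_p(\rho_n)$.

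(c) Fix $k$ and $t$, and put $d_i=\sqrt N\,t'\tilde a_i$. By the first part of \eqref{frame}, $\sum_{i\in\cJ_{kl}}d_i^2=(1+o(1))|t|^2/N$. If all $|d_i|\le1$ in a cell, that cell contributes at least $c|t|^2/N$ to $\Omega_k(t)$. This covers every cell when $|t|\le\sqrt N/2$, and then $\Omega_k(t)\ge cN^{2/7}\ge N^{1/4}$.

If $|d_i|>1$ for some $i\in\cJ_{kl}$, then
\[
\E\{1-\cos(w_ld_i)\}\ge1-\Bigl|\frac{\sin(N^{-1/4}d_i)}{N^{-1/4}d_i}\Bigr|\ge cN^{-1/2}.
\]
So for $|t|>\sqrt N/2$, the contributions of the $N$ cells, truncated at $2$, are independent with means at least $cN^{-1/2}$. Chernoff's inequality gives $\pr(\Omega_k(t)<c\sqrt N)\le\exp(-c\sqrt N)$. The function $\Omega_k$ is Lipschitz with constant $C\sqrt n$. A union bound over $k$ and over a grid of mesh $1/n$, which has $\exp\{O(N^{1/4})\}$ points in the required range, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{oracle}]
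On $\{\hat I_n=I_n\}$, formula \eqref{cell} gives
\[
\hat\theta_{kl}-\theta_n=N^2n^{-1/2}\Lambda\sum_{i\in\cJ_{kl}}\tilde a_i\ep_i .
\]
Thus $\hat\theta_k-\theta_n$ is a positive multiple of $\Lambda\xi_k$, with $\xi_k$ as in Lemma \ref{linear} and a factor that does not depend on $k$. Since $\Lambda$ is lower triangular, $R_n^\dagger=\cT(\xi)$ on this event. Now apply Lemmas \ref{select} and \ref{linear}. The argument is uniform over the error laws in (A.1) and over the vectors $\beta^\circ$ of Lemma \ref{select}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $B=\{x:x'\bar a_n\ge0\}$ and $Z=n^{-1/2}\sum_i\ep_i$. Let $f_n(t)$ be the probability that $U_n\in B$ when the errors are i.i.d.\ $N(t/\sqrt n,1)$. Then $f_n(t)=\E_{\mu_0}[1_B(U_n)e^{tZ-t^2/2}]$, so $|f_n''|\le2$. By the assumption on $U_n$,
\[
f_n'(0)=\E_{\mu_0}[1_B(U_n)Z]=|\bar a_n|/\sqrt{2\pi}+o(1)\ge2c_1
\]
for some $c_1>0$. Hence $f_n(t)\ge f_n(0)+c_1t$ for $0\le t\le c_1$.

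Put $\epsilon=(c_1/3)^r\rho_n$, $t=3\epsilon/c_1$ and $x_n=3(1-\epsilon/n)\sqrt n/c_1$. Define
\[
\mu_1=(1-\epsilon/n)\,N(t/\sqrt n,1)+(\epsilon/n)\,N(-x_n,1).
\]
This law has mean zero and variance $1+o(1)$. Its $r$th absolute moment exceeds that of $\mu_0$ by $1+o(1)$. So it satisfies (A.1), with a constant $K_0$ that depends only on $r$.

With probability at least $1-\epsilon$, all $n$ errors come from the first component. Therefore
\[
\pr_{\mu_1}(U_n\in B)\ge f_n(t)-\epsilon\ge\pr_{\mu_0}(U_n\in B)+2\epsilon .
\]
The two events $\{|\hat F_n(B)-\pr_{\mu_j}(U_n\in B)|<\epsilon\}$, $j=0,1$, are thus disjoint. The total variation distance between the two laws of the data is at most $t+\epsilon\to0$. Hence, for at least one $j$, the $j$th event has $\pr_{\mu_j}$-probability at most $1/2+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{boot}]
By (A.2)(i), each cell has at least $p_0$ points, so $p_0/n\le N^{-2}\to0$. Rosenthal's inequality gives $\E|(H\ep)_i|^r\le CH_{ii}^{r/2}\le CH_{ii}$. With Lemma \ref{select}, this shows that $n^{-1}\sum_i|e_i-\ep_i|^r=o_p(1)$. The centered residuals therefore have variance $\sigma^2+o_p(1)$ and $r$th absolute moment $O_p(1)$.

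Fix $\alpha>0$. For large $n$, the following two statements hold with probability at least $1-\alpha$. The law of $e_1^*$ satisfies (A.1) with a constant $K_0(\alpha)$. The vector $\hat\beta_n$ qualifies as $\beta^\circ$ in Lemma \ref{select}. Conditions (A.2)--(A.5) do not involve the error law. So the uniform bound in the proof of Theorem \ref{oracle} applies conditionally on the data, and gives
\[
\sup_{B\in\cC_q}|\pr_*(R_n^{\dagger*}\in B)-\Phi(B)|\le C(\alpha)\rho_n .
\]
Combine this with Theorem \ref{oracle}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hd}]
Let $\beta^\circ$ and $e$ be as in (A.4), and put $h=\tilde\beta_n-\beta^\circ$. Comparing the LASSO criterion at $\tilde\beta_n$ and at $\beta^\circ$ gives
\[
0\le|Xh|^2\le2n\tau_n|h|_1+4n\tau_n(|h_{I_n}|_1-|h_{I_n^c}|_1).
\]
Hence $|h_{I_n^c}|_1\le3|h_{I_n}|_1$. The KKT conditions give $|X'(e-Xh)|_\infty\le2n\tau_n$, so $|C_nh|_\infty\le3\tau_n$. Thus (A.4) holds with $t_n=\max(1,3/\psi_n)\tau_n=O(n^{a-1/2})$.

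The first two parts of (A.5) follow from $a+b<1/2$ and the choice of $\lambda_n$. Since $p_0\le n$, the ratio in the third part is at least $cn^{\gamma(1/2-a-b)-a-1/2}$, which tends to infinity.
\end{proof}

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abramovitch, L. and Singh, K. (1985). Edgeworth corrected pivotal statistics and the bootstrap. \emph{Ann. Statist.} \textbf{13} 116--132.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} \textbf{27} 1115--1122.

Barbour, A. D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. \emph{Probab. Theory Related Fields} \textbf{72} 289--303.

Beran, R. (1987). Prepivoting to reduce level error of confidence sets. \emph{Biometrika} \textbf{74} 457--468.

Bhattacharya, R. N. and Ranga Rao, R. (1976). \emph{Normal Approximation and Asymptotic Expansions}. Wiley, New York.

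Bobkov, S. G. (2020). Edgeworth corrections in randomized central limit theorems. In \emph{Geometric Aspects of Functional Analysis}. Springer, Cham.

Chatterjee, A. and Lahiri, S. N. (2013). Rates of convergence of the Adaptive LASSO estimators to the Oracle distribution and higher order refinements by the bootstrap. \emph{Ann. Statist.} \textbf{41} 1232--1259.

Choudhury, M. and Das, D. (2026). High dimensional Gaussian and bootstrap approximations in generalized linear models. arXiv:2601.09925.

Das, D. (2026). High-dimensional Edgeworth expansion and bootstrap coverage for componentwise self-normalized sums. arXiv:2612.33613.

Das, D., Chatterjee, A. and Lahiri, S. N. (2019). Higher order refinements by bootstrap in Lasso and other penalized regression methods. arXiv:1909.06649.

Das, D., Chatterjee, A. and Lahiri, S. N. (2025). Higher order accurate symmetric bootstrap confidence intervals in high dimensional penalized regression. \emph{J. Amer. Statist. Assoc.} doi:10.1080/01621459.2024.2445873.

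Das, D., Gregory, K. and Lahiri, S. N. (2019). Perturbation bootstrap in Adaptive Lasso. \emph{Ann. Statist.} \textbf{47} 2080--2116.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces} \textbf{I} 317--366. North-Holland, Amsterdam.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} \textbf{96} 1348--1360.

Freedman, D. A. (1981). Bootstrapping regression models. \emph{Ann. Statist.} \textbf{9} 1218--1228.

Hall, P. (1983). Inverting an Edgeworth expansion. \emph{Ann. Statist.} \textbf{11} 569--576.

Hall, P. (1987). Edgeworth expansion for Student's $t$ statistic under minimal moment conditions. \emph{Ann. Probab.} \textbf{15} 920--931.

Hall, P. and Jing, B.-Y. (1995). Uniform coverage bounds for confidence intervals and Berry--Esseen theorems for Edgeworth expansion. \emph{Ann. Statist.} \textbf{23} 363--375.

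Horowitz, J. L. and Rafi, A. (2023). Bootstrap based asymptotic refinements for high-dimensional nonlinear models. Cemmap Working Paper CWP06/23.

Ibragimov, R. and M\"uller, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.} \textbf{28} 453--468.

Johnson, N. J. (1978). Modified $t$ tests and confidence intervals for asymmetrical populations. \emph{J. Amer. Statist. Assoc.} \textbf{73} 536--544.

Klartag, B. and Sodin, S. (2012). Variations on the Berry--Esseen theorem. \emph{Theory Probab. Appl.} \textbf{56} 403--419.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{58} 267--288.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} \textbf{12} 389--434.

Withers, C. S. (1983). Expansions for the distribution and quantiles of a regular functional of the empirical distribution with applications to nonparametric confidence intervals. \emph{Ann. Statist.} \textbf{11} 577--587.

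Ye, F. and Zhang, C.-H. (2010). Rate minimaxity of the Lasso and Dantzig selector for the $\ell_q$ loss in $\ell_r$ balls. \emph{J. Mach. Learn. Res.} \textbf{11} 3519--3540.

Zhilova, M. (2022). New Edgeworth-type expansions with finite sample guarantees. \emph{Ann. Statist.} \textbf{50} 2545--2561.

Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.} \textbf{101} 1418--1429.

\endgroup
\end{document}
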